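# On the Number of Random Features Needed for Optimal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many large scale regression methods replace a kernel by a finite set of randomly drawn features. We determine the minimax risk of learning from $n$ examples and $M$ independent bounded features, under the usual source, capacity and compatibility conditions. The upper and lower bounds match up to constants, except in one borderline case where they differ by a logarithm. It follows that the number of features shown by Rudi and Rosasco to be sufficient for ridge regression with plain sampling is, without its logarithm, necessary and sufficient for any algorithm. For smoother targets, and for features adapted to the problem, the known sufficient numbers can be reduced by a power of $n$. We also show that training an optimal predictor can take polynomially more features than representing one, and that distillation attains the smaller number.

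## 1 Introduction

Learning with random features consists in drawing $M$ functions independently from a fixed distribution, and fitting a linear combination of them to $n$ noisy examples. The method was proposed by Rahimi and Recht (2007) to reduce the cost of kernel machines, and it is also a basic model of a neural network of finite width. Time and memory grow with $M$, so it is important to know how small $M$ can be without a loss of accuracy.

The benchmark is the kernel method obtained as $M\to\infty$. For a target of smoothness $r$ and a kernel of capacity $\gamma$, its risk is of order $n^{-2r/(2r+\gamma)}$, which is optimal (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Rudi and Rosasco (2017) proved that, for $1/2\le r\le 1$, ridge regression keeps this rate with about
$$n^{\frac{1+\gamma(2r-1)}{2r+\gamma}}\log n$$
features, and with fewer if the features satisfy a compatibility condition. Their analysis was extended to stochastic gradient descent by Carratino et al. (2018), and to general spectral methods by Nguyen and Mücke (2023), who require $n^{2r/(2r+\gamma)}\log n$ features when $r>1$. Related guarantees are given by Bach (2017), Li et al. (2021), and Lanthaler and Nelsen (2023).

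These conditions are sufficient, and to our knowledge it has remained open whether they are necessary. Existing lower bounds concern the approximation of a kernel matrix (Avron et al., 2017), the dimension of an approximating space (Cesa-Bianchi et al., 2015; Bach, 2017), or ridge regression under strong concentration assumptions on the features (Defilippis et al., 2024). In the last setting the count above is too large, which leaves open whether it reflects the problem or only its analysis.

We settle the question for all $r\ge1/2$ by computing the minimax risk as a function of both $n$ and $M$. The problem is defined in Section 2. Section 3 states the rates and proves them, with two technical steps left to the Appendices. Section 4 specializes the result to Fourier features, adapted sampling and distillation, and Section 5 compares it with earlier bounds.

## 2 Problem definition and notation

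Let $\rho$ be a distribution on $X\times[-1,1]$ with marginal $\rho_X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho_X)$, assumed separable, and $|\cdot|$ for the Euclidean norm. The features are given by a measurable map $\psi:X\times\Omega\to[-1,1]$ and a distribution $\mu$ on $\Omega$. With $\psi_\omega=\psi(\cdot,\omega)$, the integral operator of the associated kernel is
$$L=\mathbb E_{\omega\sim\mu}\,\psi_\omega\otimes\psi_\omega,\qquad \operatorname{Tr}L\le1 .$$
The *target* $f$ is the orthogonal projection of the regression function onto $\overline{\operatorname{Ran}L}$. Almost every $\psi_\omega$ lies in this space, so
$$\mathbb E_\rho[(y-f(x))\psi_\omega(x)]=0. \tag{1}$$
In particular, the excess squared risk of a linear combination $\hat f$ of features is $\|\hat f-f\|^2$.

Fix $r\ge1/2$, $0<\gamma\le\alpha\le1$ and $B,Q,F\ge1$. We denote by $\mathcal P$ the class of problems $(\rho,\psi,\mu)$ that satisfy the following assumptions, which are those of Rudi and Rosasco (2017) without the restriction $r\le1$.

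- **Source.** $f=L^rg$ for some $g$ with $\|g\|\le B$.
- **Capacity.** $\mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.
- **Compatibility.** $\mathcal F(\lambda):=\operatorname{ess\,sup}_\omega\langle\psi_\omega,(L+\lambda)^{-1}\psi_\omega\rangle\le F\lambda^{-\alpha}$ for all $\lambda>0$.

Compatibility always holds with $\alpha=1$. Since $|\langle f,h\rangle|\le\|g\|\,\|L^{1/2}h\|\le\|g\|\,\|h\|_{L^1}$ for every $h$, the source condition implies
$$\|f\|_{L^\infty}\le\|g\|. \tag{2}$$

### 2.1 Random feature estimates

We observe independent $\omega_1,\dots,\omega_M\sim\mu$ and $(x_1,y_1),\dots,(x_n,y_n)\sim\rho$. Put $\psi_i=\psi_{\omega_i}$ and
$$\phi(x)=\frac1{\sqrt M}(\psi_i(x))_{i\le M},\qquad C_n=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top,\qquad z_n=\frac1n\sum_{i=1}^ny_i\phi(x_i).$$
For $0<\lambda\le1$, the *spectral estimate* is
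$$\hat f_\lambda(x)=\phi(x)^\top G(C_n)z_n .$$
Here $G=G_\lambda$ is a filter (Bauer et al., 2007) of integer *order* $k$. This means that, for a constant $A$ and all $s\in[0,1]$,
$$|G(s)|\le\frac A{s+\lambda},\qquad |1-sG(s)|\le A\Big(\frac\lambda{s+\lambda}\Big)^k. \tag{3}$$
Ridge regression has order $1$, and its $k$-fold iteration has order $k$. Principal component regression with cut-off $\lambda$, and gradient descent with $\lceil1/\lambda\rceil$ unit steps, have every order.

### 2.2 Performance criteria

A *random feature method* is any rule, possibly randomized, that maps the observations to an element $\hat f$ of $\operatorname{span}\{\psi_1,\dots,\psi_M\}$. It may depend on $\psi$ and on the parameters of $\mathcal P$, but it has access to $\mu$ only through the $M$ draws. Its best possible performance is
$$\mathcal R(n,M)=\inf_{\hat f}\ \sup_{\mathcal P}\ \mathbb E\|\hat f-f\|^2 .$$
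An *informed* method is also given $\mu$, so that it can evaluate the kernel or draw further features during training. Its output must still lie in $\operatorname{span}\{\psi_1,\dots,\psi_M\}$. We write $\mathcal R_0(n,M)$ for the corresponding minimax risk. Thus $\mathcal R$ charges for every feature that is drawn, while $\mathcal R_0$ charges only for those in the predictor.

Constants hidden in $\lesssim$ and $\asymp$ depend only on $r,\gamma,\alpha,B,Q,F$ and, for a spectral estimate, on $A$ and $k$.

## 3 Main results

The effect of sampling the features is governed by the exponent
$$\beta=1-\alpha+(\alpha-\gamma)\min\Big\{1,\frac{2r-1}\alpha\Big\},$$
which satisfies
$$\beta\ge0,\qquad 1\le\alpha+\beta\le2r. \tag{4}$$
We call the case $\gamma<\alpha=2r-1<1$ *borderline*. It is covered by Remark 3.4 and excluded from the other statements unless mentioned.

We first bound the risk of a spectral estimate with a given regularization parameter.

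**Theorem 3.1.** *For every problem in $\mathcal P$, every filter of order $k\ge r$, and $M^{-1/\alpha}\le\lambda\le1$,*
$$\mathbb E\|\hat f_\lambda-f\|^2\lesssim\lambda^{2r}+\frac{\lambda^\beta}M+\frac{\lambda^{-\gamma}}n+\lambda^{-3}e^{-n\lambda/10}. \tag{5}$$

After tuning $\lambda$, no random feature method improves on this bound.

**Theorem 3.2 (Minimax rates).** *For all $n,M\ge1$,*
$$\mathcal R(n,M)\asymp n^{-\frac{2r}{2r+\gamma}}+n^{-\frac\beta{\beta+\gamma}}M^{-\frac\gamma{\beta+\gamma}}+M^{-1-\frac\beta\alpha}, \tag{6}$$
$$\mathcal R_0(n,M)\asymp n^{-\frac{2r}{2r+\gamma}}+M^{-1-\frac\beta\alpha}. \tag{7}$$
*Every filter of order $k\ge r$ attains (6) for a suitable $\lambda$. The lower bounds hold even if $\rho_X$ is known.*

The first term of (6) is the risk of the kernel method. The third is the squared distance from the target to the span of the features. The second arises because $M$ draws do not determine which functions are smooth: the error in the leading eigenfunctions of $L$ has to be corrected from noisy labels. It is this term that decides how many features are needed.

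**Corollary 3.3 (Number of features).** *A sequence $M_n$ satisfies $\mathcal R(n,M_n)=O(n^{-2r/(2r+\gamma)})$ if and only if $M_n=\Omega(M_n^*)$, where*
$$M_n^*=n^{\frac{2r-\beta}{2r+\gamma}},\qquad 2r-\beta=\max\Big\{\alpha+\frac{\gamma(2r-1)}\alpha,\ 2r-1+\gamma\Big\}.$$

**Remark 3.4.** In the borderline case the lower bounds are unchanged, and the term $\lambda^\beta/M$ in (5) is multiplied by $\log(2/\lambda)$. The upper bounds in Theorem 3.2 then lose at most a factor $\log(2n)$. The required number of features lies between the orders $M_n^*$ and $M_n^*\log n$.

### 3.1 Proofs of the upper bounds

Let $L_M=\frac1M\sum_{i\le M}\psi_i\otimes\psi_i$, and define the contractions
$$R=\lambda(L+\lambda)^{-1},\qquad R_M=\lambda(L_M+\lambda)^{-1}.$$
Given the features, let $C=\mathbb E_x\,\phi(x)\phi(x)^\top$ and $D=(C+\lambda)^{-1/2}$.

We start by splitting the risk, conditionally on the features, into three main terms. The lemma allows labels other than the true ones, which will be needed for (7). Its proof is in Appendix B.

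**Lemma 3.5.** *Fix the features, $0<\lambda\le1$, and a filter of order $k$. Let $\hat f_\lambda$ be computed from $n$ independent copies of any pair $(x,y)$ with $x\sim\rho_X$ and $|y|\le B$. Then*
$$\mathbb E\|\hat f_\lambda-f\|^2\lesssim\underbrace{\|R_M^kf\|^2}_{\mathcal A}+\underbrace{\frac{\|R_Mf\|^2}{n\lambda}}_{\mathcal B}+\ \mathcal C+\lambda^{-3}e^{-n\lambda/10},$$
*where*
$$\mathcal C=\big|D\,\mathbb E[(y-f(x))\phi(x)]\big|^2+\frac1n\,\mathbb E\big[(y-f(x))^2|D\phi(x)|^2\big].$$

To average over the features we need to compare $R_M$ with $R$. A comparison with high probability would cost a logarithm, so we prove one in expectation, adding one feature at a time. A recursion of this kind is used by Chen et al. (2025) for randomly pivoted Cholesky, and expressions of the same form appear in Dereziński et al. (2020) for sub-Gaussian sketches. For $J\subseteq\{1,\dots,M\}$, put
$$R_J=\lambda\Big(\frac1M\sum_{i\in J}\psi_i\otimes\psi_i+\lambda\Big)^{-1}.$$

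**Lemma 3.6.** *If $M\lambda^\alpha\ge1$ and $|J|\ge M/3$, then $\mathbb E\langle h,R_Jh\rangle\lesssim\langle h,Rh\rangle$ for every $h$.*

*Proof.* We may assume $J=\{1,\dots,|J|\}$. Define
$$\Phi_i(h)=\min_{w\in\mathbb R^i}\Big\{\Big\|h-\sum_{l\le i}w_l\psi_l\Big\|^2+\lambda M|w|^2\Big\},$$
so that $\Phi_{|J|}(h)=\langle h,R_Jh\rangle$. For a constant $c_0\in(0,1)$, let
$$\theta_i=\frac{c_0}\lambda\Big(\frac iM\Big)^{1/\alpha},\qquad\delta_i=\theta_{i+1}-\theta_i,\qquad T_i=(I+\theta_iL)^{-1}.$$
We first check that, if $c_0$ is small enough, then for $0\le i<M$ and almost every $\omega$,
$$\delta_i\big(\lambda M+\langle\psi_\omega,T_i\psi_\omega\rangle\big)\le1. \tag{8}$$
The mean value theorem gives $\delta_i\le\frac{c_0}{\alpha\lambda M}\big(\frac{i+1}M\big)^{1/\alpha-1}$, and hence $\delta_i\lambda M\le c_0/\alpha$. For $i=0$ we have $\langle\psi_\omega,T_0\psi_\omega\rangle\le1$ and $\delta_0=c_0/(\lambda M^{1/\alpha})\le c_0$. For $i\ge1$, compatibility at $1/\theta_i$ and the inequality $i+1\le2i$ give
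$$\delta_i\langle\psi_\omega,T_i\psi_\omega\rangle\le\delta_iF\theta_i^{\alpha-1}\le\frac{2^{1/\alpha}Fc_0^\alpha}{\alpha M\lambda^\alpha}\le\frac{2^{1/\alpha}Fc_0^\alpha}\alpha .$$
Thus (8) holds for some $c_0$ depending only on $\alpha$ and $F$.

We now show by induction that $\mathbb E\Phi_i(h)\le\langle h,T_ih\rangle$ for all $h$. For $i=0$ there is equality. Give $\psi_{i+1}$ the coefficient $w=\delta_i\langle\psi_{i+1},T_ih\rangle$, which does not depend on the first $i$ features. Since $\Phi_{i+1}(h)\le\Phi_i(h-w\psi_{i+1})+\lambda Mw^2$, conditioning on $\psi_{i+1}$ yields
$$\begin{aligned}\mathbb E\Phi_{i+1}(h)&\le\langle h,T_ih\rangle-\mathbb E\Big[\langle\psi_{i+1},T_ih\rangle^2\Big(2\delta_i-\delta_i^2\big(\lambda M+\langle\psi_{i+1},T_i\psi_{i+1}\rangle\big)\Big)\Big]\\&\le\langle h,(T_i-\delta_iT_iLT_i)h\rangle\ \le\ \langle h,T_{i+1}h\rangle .\end{aligned}$$
The second inequality uses (8). The third holds because the convex function $\theta\mapsto(1+\theta s)^{-1}$ lies above its tangent at $\theta_i$, for each $s\ge0$.

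Finally $\theta_{|J|}\ge3^{-1/\alpha}c_0/\lambda$, and so $T_{|J|}\preceq3^{1/\alpha}c_0^{-1}R$. ∎

The exponent $\beta$ comes from the next estimate. Compatibility is used twice in it: at the scale $\lambda$, to bound the leverage of a feature, and at larger scales, to bound its coefficient in the target. The second use is analogous to that of the embedding condition in Fischer and Steinwart (2020).

**Lemma 3.7.** *Let $h=L^rg$ with $\|g\|\le B$, and let $0<\lambda\le1$. Put $a(\omega)=\langle\psi_\omega,(L+\lambda)^{-1}h\rangle$ and $\ell(\omega)=\langle\psi_\omega,R\psi_\omega\rangle$. Then $\mathbb E[a^2\ell]\lesssim\lambda^\beta$. In the borderline case the bound is $\lambda^\beta\log(2/\lambda)$.*

*Proof.* By assumption, $\ell\le F\lambda^{1-\alpha}$ almost surely and $\mathbb E\ell\le Q\lambda^{1-\gamma}$. Let $(\sigma_i,e_i)$ be the eigenpairs of $L$, and put $s_0=\lambda^{1-\gamma/\alpha}$. Split $g=g_-+g_+$ according to whether $\sigma_i\le s_0$ or $\sigma_i>s_0$, and split $a=a_-+a_+$ accordingly.

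For the first part, $\mathbb Ea_-^2=\|L^{r+1/2}(L+\lambda)^{-1}g_-\|^2\le B^2s_0^{2r-1}$. Therefore
$$\mathbb E[a_-^2\ell]\lesssim s_0^{2r-1}\lambda^{1-\alpha}\le\lambda^\beta .$$

For the second part, compatibility gives $\sum_{s/2<\sigma_i\le s}\langle\psi_\omega,e_i\rangle^2\le2Fs^{1-\alpha}$ almost surely, for every dyadic $s$. By Cauchy–Schwarz,
$$a_+^2\le B^2\sum_{\sigma_i>s_0}\sigma_i^{2r-2}\langle\psi_\omega,e_i\rangle^2\lesssim\Sigma,\qquad\Sigma:=\sum_{l\ge0:\ 2^{-l}>s_0}2^{-l(2r-1-\alpha)} .$$
Hence $\mathbb E[a_+^2\ell]\lesssim\Sigma\lambda^{1-\gamma}$. There are three cases.

- If $2r-1<\alpha$, then $\Sigma\lambda^{1-\gamma}\lesssim s_0^{2r-1-\alpha}\lambda^{1-\gamma}=\lambda^\beta$.
- If $2r-1>\alpha$, then $\Sigma\lesssim1$ and $\beta=1-\gamma$.
- If $2r-1=\alpha$, then $\Sigma\lesssim\log(2/\lambda)$ and $\beta=1-\gamma$. The logarithm is absent if $\alpha=\gamma$, since the sum is then empty. It is also absent if $\alpha=1$, since then $r=1$ and $|a|\le B$. ∎

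**Lemma 3.8 (Terms $\mathcal A$ and $\mathcal B$).** *If $M^{-1/\alpha}\le\lambda\le1$ and $k\ge r$, then*
$$\mathbb E\mathcal A\lesssim\lambda^{2r}+\frac{\lambda^\beta}M,\qquad\mathbb E\mathcal B\lesssim\frac1n .$$

*Proof.* Since $R_M^2\preceq R_M$, Lemma 3.6 gives $\mathbb E\|R_Mf\|^2\lesssim\langle f,Rf\rangle\le B^2\lambda$. This is the bound on $\mathcal B$.

For $\mathcal A$, we claim that every $h$ as in Lemma 3.7 satisfies
$$\mathbb E\|(R_M-R)h\|^2\lesssim\lambda^\beta/M. \tag{9}$$
If $M=1$, then $\lambda=1$ and the claim is trivial. Otherwise, partition the features into sets $J_1,J_2$ of size at least $M/3$. The resolvent identity gives
$$(R-R_M)h=R_M(L_M-L)(L+\lambda)^{-1}h=R_M(\zeta_1+\zeta_2),$$
where
$$\zeta_j=\frac1M\sum_{i\in J_j}\big(a(\omega_i)\psi_i-\mathbb E[a(\omega)\psi_\omega]\big).$$
We have $R_M^2\preceq R_M\preceq R_{J_2}$, and $R_{J_2}$ is independent of $\zeta_1$. By Lemma 3.6, and because the summands of $\zeta_1$ are independent and centered,
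$$\mathbb E\|R_M\zeta_1\|^2\le\mathbb E\langle\zeta_1,R_{J_2}\zeta_1\rangle\lesssim\mathbb E\langle\zeta_1,R\zeta_1\rangle\le\frac{\mathbb E[a^2\ell]}M .$$
The same bound holds for $\zeta_2$, and (9) follows from Lemma 3.7.

Now write
$$R_M^kf=R^kf+\sum_{j=0}^{k-1}R_M^{k-1-j}(R_M-R)R^jf .$$
Since $k\ge r$, we have $\|R^kf\|\le B\lambda^r$. Each $R^jf=L^r(R^jg)$ satisfies the source condition, so (9) applies to every term of the sum. ∎

*Proof of Theorem 3.1.* It remains to bound $\mathcal C$. Its first term vanishes almost surely by (1). By (2), its second term is at most
$$\frac{(1+B)^2}n\operatorname{Tr}\big(C(C+\lambda)^{-1}\big)=\frac{(1+B)^2}n\operatorname{Tr}(I-R_M).$$
Operator convexity of the inverse gives $\mathbb ER_M\succeq R$. Thus $\mathbb E\mathcal C\lesssim\mathcal N(\lambda)/n\lesssim\lambda^{-\gamma}/n$, and the theorem follows from Lemmas 3.5 and 3.8. ∎

*Proof of the upper bound in (6).* Define
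$$\lambda_1=n^{-\frac1{2r+\gamma}},\qquad\lambda_2=(M/n)^{\frac1{\beta+\gamma}},\qquad\lambda_3=M^{-\frac1\alpha}.$$
The three terms of (6) are then
$$\lambda_1^{2r}=\frac{\lambda_1^{-\gamma}}n,\qquad\frac{\lambda_2^\beta}M=\frac{\lambda_2^{-\gamma}}n,\qquad\frac{\lambda_3^\beta}M=\lambda_3^{\alpha+\beta}. \tag{10}$$
Take $\lambda=\max\{\lambda_3,\min\{\lambda_1,\lambda_2\}\}$. Each of the first three terms of (5) is at most the sum of the quantities in (10), where we use $\lambda_3^{2r}\le\lambda_3^{\alpha+\beta}$.

Moreover, $\max\{\lambda_2,\lambda_3\}^{\alpha+\beta+\gamma}\ge\lambda_2^{\beta+\gamma}\lambda_3^\alpha=1/n$. Together with (4), this gives $\lambda\ge n^{-1/(1+\gamma)}$. The last term of (5) is therefore $O(1/n)$. ∎

*Proof of the upper bound in (7).* For $n=1$ we output zero. Otherwise we proceed in two steps.

First draw $\lceil M_n^*\rceil$ fresh features, and fit a spectral estimate with parameter $\lambda_1$ on $\lceil n/2\rceil$ examples. Clip it to $[-B,B]$, and call the result $\tilde f$. Since $M_n^*=\lambda_1^{\beta-2r}\ge\lambda_1^{-\alpha}$, Theorem 3.1 and (2) give $\mathbb E\|\tilde f-f\|^2\lesssim\lambda_1^{2r}$.

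Next relabel the other $n'=\lfloor n/2\rfloor$ inputs by $\tilde f$. Fit to them a spectral estimate of order $k\ge r$, using the given $M$ features and $\lambda=\max\{\lambda_3,\lambda_1^{2r}\}$. We apply Lemma 3.5 conditionally on $\tilde f$. Since $|D\,\mathbb E[h(x)\phi(x)]|\le\|h\|$ for every $h$, and $|D\phi(x)|^2\le1/\lambda$,
$$\mathcal C\le\Big(1+\frac1{n'\lambda}\Big)\|\tilde f-f\|^2 .$$
Here $n'\lambda\gtrsim n^{\gamma/(2r+\gamma)}$. Hence $\mathbb E\mathcal C\lesssim\lambda_1^{2r}$, and the exponential term is $O(1/n)$. Finally, Lemma 3.8 and (4) give $\mathbb E\mathcal B\lesssim1/n$ and $\mathbb E\mathcal A\lesssim\lambda^{\alpha+\beta}\le\lambda_3^{\alpha+\beta}+\lambda_1^{2r}$. ∎

### 3.2 Proofs of the lower bounds

For an integer $m\ge1$, let $\rho_X$ be uniform on $\{-1,1\}^{m+1}$, and let $u_0,\dots,u_m$ be the coordinate functions, which are orthonormal. Let $\Omega$ be the unit $\ell_1$ ball of $\mathbb R^{m+1}$, and $\psi(x,\omega)=\omega^\top x$. For $\tau\in\{-1,1\}^m$, put
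$$t=m^{-1/\gamma},\qquad v_\tau=\frac1{\sqrt m}\sum_{j=1}^m\tau_ju_j .$$
The labels take values in $\{-1,1\}$. A problem is then specified by a feature distribution $\mu_\tau$ and a regression function $f_\tau$. We use Assouad's method in the following form.

**Lemma 3.9.** *Suppose that $f_\tau=b\,u_0+\Delta v_\tau$, with $b$ and $\Delta>0$ independent of $\tau$, that $|f_\tau|\le1/2$, and that $n\Delta^2\le m/4$. Suppose also that $M\cdot\mathrm{KL}(\mu_\tau,\mu_{\tau'})\le4/3$ whenever $\tau,\tau'$ differ in one coordinate. Then every random feature method satisfies*
$$\max_\tau\mathbb E_\tau\|\hat f-f_\tau\|^2\ge\tfrac14e^{-8/3}\Delta^2 .$$
*If $\mu_\tau$ does not depend on $\tau$, this also holds for informed methods.*

*Proof.* For two random signs with means $e,e'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence
$$\frac{(e-e')^2}{1-e'^2}\le\frac43(e-e')^2. \tag{11}$$
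Thus, for neighboring $\tau,\tau'$, the examples contribute at most $\frac43n\cdot4\Delta^2/m\le4/3$. The divergence between the laws of all the observations is at most $8/3$.

Let $\hat\tau_j$ be the sign of $\langle\hat f,u_j\rangle$, with ties broken arbitrarily. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). For uniformly random $\tau$, it follows that $\mathbb P(\hat\tau_j\ne\tau_j)\ge\frac14e^{-8/3}$. We conclude with the inequality $\|\hat f-f_\tau\|^2\ge\frac{\Delta^2}m\,\#\{j:\hat\tau_j\ne\tau_j\}$. ∎

The hard problems have one strong direction $u_0$ and $m$ weak ones. Each weak direction occurs only together with $u_0$, and with a slightly biased sign. These biases tilt the leading eigenfunction, and we take the target along that eigenfunction. Set
$$p=t^{\alpha-\gamma},\qquad q=\begin{cases}p&\text{if }2r-1\le\alpha,\\1&\text{otherwise,}\end{cases}\qquad\sigma=q^{1/\alpha},\qquad\kappa=2^{-1/\gamma}.$$
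Then $p\le q\le1$, $t\le\sigma\le1$ and $mt^\alpha=p$. For $0<\eta\le1/2$, let $\mu_\tau$ be the law under which
$$\psi_\omega=\begin{cases}\kappa\big(\sigma^{\frac{1-\alpha}2}u_0\pm t^{\frac{1-\alpha}2}u_j\big)&\text{with probability }t^\alpha(1\pm\eta\tau_j)/2,\quad1\le j\le m,\\[2pt]\kappa\,\sigma^{\frac{1-\alpha}2}u_0&\text{with probability }q-p,\\[2pt]0&\text{with probability }1-q.\end{cases} \tag{12}$$

**Lemma 3.10.** *Let $\Delta=\frac18\kappa^{2r}\eta\,t^{(\alpha+\beta)/2}$. There is a number $b$, independent of $\tau$, such that $f_\tau=b\,u_0+\Delta v_\tau$ satisfies $|f_\tau|\le1/2$ and the problem $(\mu_\tau,f_\tau)$ belongs to $\mathcal P$.*

*Proof.* The coefficient vectors in (12) have $\ell_1$ norm at most $2\kappa\le1$. Direct computation gives
$$L=\kappa^2\Big(\sigma\,u_0\otimes u_0+t\sum_{j=1}^mu_j\otimes u_j+c\,(u_0\otimes v_\tau+v_\tau\otimes u_0)\Big),\qquad c=\eta\sqrt{\frac{p\,\sigma t}q}. \tag{13}$$

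*Compatibility.* Since $c^2\le\sigma t/4$, the operator $L$ dominates half of its diagonal part. Using $s+\lambda\ge s^{1-\alpha}\lambda^\alpha$, we obtain
$$\mathcal F(\lambda)\le\frac{2\kappa^2\sigma^{1-\alpha}}{\kappa^2\sigma+\lambda}+\frac{2\kappa^2t^{1-\alpha}}{\kappa^2t+\lambda}\le4\kappa^{2\alpha}\lambda^{-\alpha}\le\lambda^{-\alpha}.$$

*Capacity.* On the span of $u_0$ and $v_\tau$, the operator $L/\kappa^2$ has matrix $\begin{pmatrix}\sigma&c\\c&t\end{pmatrix}$. Its largest eigenvalue $\Lambda$ satisfies $\sigma<\Lambda\le\sigma+c\le2\sigma$. The other $m$ nonzero eigenvalues of $L/\kappa^2$ are at most $t$. Hence
$$\mathcal N(\lambda)\le\lambda^{-\gamma}\operatorname{Tr}L^\gamma\le\kappa^{2\gamma}(2+mt^\gamma)\lambda^{-\gamma}\le\lambda^{-\gamma}.$$

*Source.* An eigenfunction for $\Lambda$ is $u_0+s\,v_\tau$, where
$$s=\frac{\Lambda-\sigma}c=\frac c{\Lambda-t}\in\Big[\frac c{2\sigma},1\Big].$$
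Take $b=\Delta/s$, so that $f_\tau$ is a multiple of this eigenfunction. By the choice of $q$,
$$\sigma^{2r-2}c^2=\eta^2\,t\,p\,q^{\frac{2r-1}\alpha-1}=\eta^2\,t\,p^{\min\{1,\frac{2r-1}\alpha\}}=\eta^2t^{\alpha+\beta}.$$
Thus $\Delta=\frac18\kappa^{2r}\sigma^{r-1}c$, and $\|f_\tau\|\le\sqrt2\,\Delta/s\le\frac12(\kappa^2\sigma)^r$. It follows that $f_\tau=L^rg$, where $g=(\kappa^2\Lambda)^{-r}f_\tau$ has norm at most $1/2$. Finally, (2) gives $|f_\tau|\le1/2$. ∎

*Proof of the lower bounds in Theorem 3.2.* We treat the terms of (6) separately. In each family of problems, $\rho_X$ and $\psi$ are fixed.

**First term.** Take $m=\lceil\lambda_1^{-\gamma}\rceil$. Let the feature be $t^{(1-\gamma)/2}u_j$, with $j$ uniform in $\{1,\dots,m\}$, and let $f_\tau=\frac12t^rv_\tau$. Then $L=t\sum_{j\ge1}u_j\otimes u_j$, and
$$\mathcal N(\lambda)=\mathcal F(\lambda)=\frac{t^{1-\gamma}}{t+\lambda}\le\min\{\lambda^{-\gamma},\lambda^{-\alpha}\}.$$
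The source condition holds with $\|g\|=1/2$, so $|f_\tau|\le1/2$. With $\Delta=t^r/2$ we have $n\Delta^2/m=nt^{2r+\gamma}/4\le1/4$. Lemma 3.9 gives $\mathcal R\ge\mathcal R_0\gtrsim\lambda_1^{2r}$.

**Third term.** Use Lemma 3.10 with $m=\lceil(2M)^{\gamma/\alpha}\rceil$, $\eta=1/2$ and any $\tau$. Since $Mt^\alpha\le1/2$, each $u_j$ with $j\ge1$ is absent from all $M$ features with probability at least $1/2$. In that event it is orthogonal to their span. Every $\hat f$ in the span therefore satisfies $\mathbb E\|\hat f-f_\tau\|^2\ge\Delta^2/2$. Hence $\mathcal R\ge\mathcal R_0\gtrsim\lambda_3^{\alpha+\beta}$, which completes the proof of (7).

**Second term.** By (10), this term is at most the first if $\lambda_2>1$, and at most the third if $\lambda_2<\lambda_3$. We may thus assume $\lambda_3\le\lambda_2\le1$. Use Lemma 3.10 with
$$m=\lceil\lambda_2^{-\gamma}\rceil,\qquad\eta^2=\frac1{4M\lambda_2^\alpha}\le\frac14 .$$
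Then $2^{-1/\gamma}\lambda_2\le t\le\lambda_2$. For neighboring $\tau,\tau'$, (11) and (12) give
$$M\cdot\mathrm{KL}(\mu_\tau,\mu_{\tau'})\le\tfrac{16}3Mt^\alpha\eta^2\le\tfrac43 .$$
Also $\Delta^2\le\lambda_2^\beta/(4M)=\lambda_2^{-\gamma}/(4n)\le m/(4n)$. Lemma 3.9 applies, and gives $\mathcal R\gtrsim\Delta^2\gtrsim\lambda_2^\beta/M$. ∎

*Proof of Corollary 3.3.* The ratio of the second term of (6) to the first is $(M_n^*/M)^{\gamma/(\beta+\gamma)}$. It is bounded exactly when $M=\Omega(M_n^*)$. In that case $M=\Omega(\lambda_1^{-\alpha})$ by (4), so the third term is $O(\lambda_1^\beta/M_n^*)=O(\lambda_1^{2r})$. ∎

## 4 Applications

### 4.1 Plain sampling and Fourier features

If the features are only known to be bounded, we take $\alpha=1$. Then $\beta=(1-\gamma)\min\{1,2r-1\}$, and the borderline case does not occur.

**Corollary 4.1 (Plain sampling).** *For $\alpha=1$, the number of features that is necessary and sufficient for the rate $n^{-2r/(2r+\gamma)}$ is of order*
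$$n^{\frac{1+\gamma(2r-1)}{2r+\gamma}}\quad\text{if }\tfrac12\le r\le1,\qquad\qquad n^{\frac{2r-1+\gamma}{2r+\gamma}}\quad\text{if }r\ge1 .$$

The first exponent is that of Rudi and Rosasco (2017, Theorem 2). It cannot be lowered by a different choice of $\lambda$, by a different algorithm, or by unlabeled data. The second improves on Nguyen and Mücke (2023) by a factor $n^{(1-\gamma)/(2r+\gamma)}$, apart from their logarithm.

**Remark 4.2.** For $r\le1$ and $Q\ge3$, necessity already holds for random Fourier features $\cos(w^\top x+\varphi)$ with uniform phase $\varphi$, if the input dimension is unrestricted.

Indeed, in this case $q=p$ in (12). Let $\chi\in\{0,1\}$ and $\epsilon_{-1},\dots,\epsilon_m\in\{-1,1\}$ be independent and uniform, and redefine
$$u_0=\sqrt2\,\chi\epsilon_0,\qquad u_j=\sqrt2\,(1-\chi)\epsilon_j\quad(1\le j\le m).$$
The variables $\epsilon_{-1},u_0,\dots,u_m$ are orthonormal. The $2m+1$ variables $(u_0\pm u_j)/\sqrt2$ and $\epsilon_{-1}$ take values in $\{-1,1\}$. Let the input $x\in\{0,\pi\}^{2m+1}$ list their arccosines, so that $\cos(x_l+\varphi)=\cos\varphi\cos x_l$.

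Draw $w$ among the coordinate vectors with the probabilities in (12), where $\epsilon_{-1}$ replaces the zero feature. The operator $L$ is then (13) with $\kappa=1/2$, plus one eigenvalue in the direction $\epsilon_{-1}$, and so $\operatorname{Tr}L^\gamma\le3$. The source condition and the lower bounds for the second and third terms follow as before.

### 4.2 Adapted sampling

Values $\alpha<1$ describe feature distributions that are adapted to the problem. The most favorable value is $\alpha=\gamma$, which is the aim of leverage score sampling (Bach, 2017). For $r\le1$, the sufficient condition of Rudi and Rosasco (2017, Theorem 3) is
$$M\gtrsim n^{\frac{2r-\beta_0}{2r+\gamma}}\log n,\qquad\beta_0=1-\alpha+(\alpha-\gamma)(2r-1).$$
We have $\beta>\beta_0$ whenever $\gamma<\alpha<1$ and $1/2<r<1$. Throughout this range, the same ridge estimate needs polynomially fewer features than was known.

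Corollary 3.3 also limits what adaptation can achieve. Once $2r-1>\alpha$, the threshold equals $n^{(2r-1+\gamma)/(2r+\gamma)}$ and no longer depends on $\alpha$. In particular, for $r\ge1$, better compatibility does not reduce the order of the worst-case number of features needed for training.

### 4.3 Distillation

The method that attains (7) trains a wide model, and then fits a narrow one to its predictions. It uses $\mu$ only to draw the wide model, and the features of the narrow model are drawn independently of the data. Comparing the two terms of (7) gives the following.

**Corollary 4.3 (Size of the predictor).** *A sequence $M_n$ satisfies $\mathcal R_0(n,M_n)=O(n^{-2r/(2r+\gamma)})$ if and only if*
$$M_n=\Omega\Big(n^{\frac{2r\alpha}{(\alpha+\beta)(2r+\gamma)}}\Big).$$

The exponent of $M_n^*$ exceeds this one by
$$\frac{\beta\,(2r-\alpha-\beta)}{(\alpha+\beta)(2r+\gamma)},$$
which is positive exactly when $r>1/2$ and $\gamma<1$. Between the two thresholds, a model of width $M$ reaches the optimal rate by distillation, although no method can guarantee that rate from those $M$ features and the data alone.

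## 5 Discussion

The table compares our thresholds with the earlier sufficient conditions. An entry $e$ stands for $n^{e/(2r+\gamma)}$ features, and logarithmic factors are omitted.

| Regime | Previously sufficient | Necessary and sufficient |
|---|---|---|
| $\alpha=1$, $\ \frac12\le r\le1$ | $1+\gamma(2r-1)$ | $1+\gamma(2r-1)$ |
| $\alpha=1$, $\ r>1$ | $2r$ | $2r-1+\gamma$ |
| $\alpha<1$, $\ 2r-1<\alpha$ | $\alpha+(1+\gamma-\alpha)(2r-1)$ | $\alpha+\frac\gamma\alpha(2r-1)$ |
| $\alpha<2r-1\le1$ | $\alpha+(1+\gamma-\alpha)(2r-1)$ | $2r-1+\gamma$ |

The earlier bound in the second row is due to Nguyen and Mücke (2023), and the others to Rudi and Rosasco (2017). Their guarantees hold with high probability, whereas ours are in expectation.

For example, take $\alpha=1$, $r=3/2$ and $\gamma=1/2$, so that the optimal risk is $n^{-6/7}$. The earlier condition asks for $n^{6/7}\log n$ features. The exact requirement is of order $n^{5/7}$ for training, and $n^{4/7}$ for the distilled predictor.

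For $1/2\le r\le1$, Defilippis et al. (2024) find the entry $2r-1+\gamma$ for ridge regression with concentrated features. This agrees with our threshold at $\alpha=\gamma$. Corollary 4.1 shows that the gap between their count and that for plain sampling is due to the difference in assumptions. As their result illustrates, our lower bounds concern the worst case over $\mathcal P$, and a particular family of features may need fewer.

**Choice of the regularization parameter.** Above the threshold $M_n^*$, the value $\lambda_1$ used for the kernel method is also optimal with random features. Just below the threshold, the rate (6) is attained with the smaller value $\lambda_2$. The reason is that sampling the features moves part of the target into directions where $L_M$ is small, and weaker regularization is needed to recover it. This remains useful until $\lambda$ reaches $M^{-1/\alpha}$. At that point the error is of the order of the worst-case distance from the target to the span, which no choice of weights can reduce.

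## Appendix A. Concentration of the empirical covariance

**Theorem A.1** (Tropp, 2015, Theorem 7.7.1). *Let $Y_i$ be finitely many independent, centered, symmetric random matrices with $\|Y_i\|_{\rm op}\le K$. Let $V\succeq\sum_i\mathbb EY_i^2$ and $v=\|V\|_{\rm op}>0$. For $s\ge\sqrt v+K/3$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge s\Big)\le\frac{4\operatorname{Tr}V}v\exp\Big(-\frac{s^2/2}{v+Ks/3}\Big).$$

The following comparison of regularized covariances is, up to constants, that of Rudi et al. (2013). We include the derivation in the form we use.

**Lemma A.2.** *Fix the features and $0<\lambda\le1$. The event $C+\lambda\preceq2(C_n+\lambda)$ fails with probability at most $8\lambda^{-1}e^{-n\lambda/10}$.*

*Proof.* If $\|C\|_{\rm op}\le\lambda$, the event always holds. If $n\lambda<9$, the bound exceeds one. Otherwise, apply Theorem A.1 with
$$Y_i=\frac1nD\big(C-\phi(x_i)\phi(x_i)^\top\big)D,\qquad K=\frac1{n\lambda},\qquad V=\frac{DCD}{n\lambda},\qquad s=\frac12 .$$
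These choices are valid because $|D\phi(x)|^2\le1/\lambda$. We have $v\le1/(n\lambda)$. We also have $\operatorname{Tr}V/v\le2/\lambda$, since $\|DCD\|_{\rm op}\ge1/2$ and $\operatorname{Tr}C\le1$. Thus $D(C-C_n)D\preceq\frac12I$, except with probability at most $8\lambda^{-1}e^{-3n\lambda/28}$. This inequality is the stated event. ∎

## Appendix B. Auxiliary proofs

*Proof of Lemma 3.5.* Define $Z:\mathbb R^M\to L^2(\rho_X)$ by $(Zw)(x)=w^\top\phi(x)$. Then $Z^*Z=C$, $ZZ^*=L_M$, and $\hat f_\lambda=Z\hat w$ with $\hat w=G(C_n)z_n$. Write $|w|_n=|(C_n+\lambda)^{1/2}w|$.

We compare $G$ with the filters of iterated ridge regression,
$$H_j(s)=\sum_{i=1}^j\frac{\lambda^{i-1}}{(s+\lambda)^i},\qquad1-sH_j(s)=\Big(\frac\lambda{s+\lambda}\Big)^j .$$
Let $\hat w_j=H_j(C_n)z_n$ and $w_j=H_j(C)Z^*f$. Then $\hat w_0=w_0=0$ and
$$f-Zw_j=R_M^jf. \tag{14}$$

**Reduction to iterated ridge regression.** For $s\in[0,1]$,
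$$|G(s)-H_k(s)|\lesssim\frac{\lambda^k}{(s+\lambda)^{k+1}}=H_{k+1}(s)-H_k(s).$$
This follows from the first inequality in (3) when $s\le\lambda$, and from the second when $s>\lambda$. Hence $|\hat w-\hat w_k|_n\lesssim|\hat w_{k+1}-\hat w_k|_n$, and the triangle inequality gives
$$|\hat w-w_k|_n\lesssim|\hat w_k-w_k|_n+|\hat w_{k+1}-w_{k+1}|_n+|w_{k+1}-w_k|_n. \tag{15}$$
The vector $w_{k+1}-w_k=(C+\lambda)^{-1}Z^*R_M^kf$ does not depend on the examples. Since $\mathbb EC_n=C$,
$$\mathbb E|w_{k+1}-w_k|_n^2=|DZ^*R_M^kf|^2\le\mathcal A. \tag{16}$$

**Sampling error.** Put $\xi_j=(z_n-C_nw_j)-(Z^*f-Cw_j)$. The iterates satisfy $(C_n+\lambda)\hat w_j=z_n+\lambda\hat w_{j-1}$ and $(C+\lambda)w_j=Z^*f+\lambda w_{j-1}$. Subtracting, we get
$$(C_n+\lambda)(\hat w_j-w_j)=\xi_j+\lambda(\hat w_{j-1}-w_{j-1}).$$
By induction,
$$|\hat w_j-w_j|_n\le\sum_{i=1}^j|(C_n+\lambda)^{-1/2}\xi_i|. \tag{17}$$
Up to a deterministic shift, $\xi_j$ is the average of $n$ independent copies of $(y-Zw_j(x))\phi(x)$. Its mean is $\mathbb E[(y-f(x))\phi(x)]$. Using (14), the bound $|D\phi(x)|^2\le1/\lambda$, and $\|R_M^jf\|\le\|R_Mf\|$, we obtain for $j\ge1$
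$$\mathbb E|D\xi_j|^2\le2\,\mathcal C+2\,\mathcal B. \tag{18}$$

**Conclusion.** On the event of Lemma A.2, every vector $w$ satisfies $\|Zw\|^2\le2|w|_n^2$ and $|(C_n+\lambda)^{-1/2}w|^2\le2|Dw|^2$. By (14)–(18), this event contributes $O(\mathcal A+\mathcal B+\mathcal C)$ to $\mathbb E\|\hat f_\lambda-f\|^2$.

On its complement, we use $\|\hat f_\lambda\|\le|\hat w|\le AB/\lambda$ and $\|f\|\le B$. By Lemma A.2, the complement contributes $O(\lambda^{-3}e^{-n\lambda/10})$. ∎
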